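# CG-VFAL: The Communication Price of Robustness in Vertical Federated Learning Is the Correlation Gap of the Server Head

Claude

*Autonomous unpublished manuscript*

## Abstract

In Vertical Federated Learning (VFL), clients encode disjoint features of the same examples and a server head fuses their embeddings. Training such a model to resist adversarial examples multiplies the communication. Recent frameworks reduce this overhead, but how much of it is necessary has been unknown. We show that it is governed by one number, the *correlation gap* $\Delta$ of the head. For any fixed number of clients, our framework CG-VFAL turns a clean learning protocol into a provably robust one. Its cost is $\Delta$ times the sum of the clean communication and the model size, up to factors polynomial in the embedding length and in the logarithm of the number of distinguishable perturbations. No smoothness or concavity is needed, and one variant generates adversarial examples without sending any message. Conversely, for *every* binary head, extended by a sign bit, we construct problems on which all protocols pay the factor $\Delta$ up to logarithms, even with unlimited samples, rounds and computation. The gap is at most the number of clients for binary linear heads. It is exponential in the embedding length for some heads with one hidden ReLU layer, and there robust learning can cost as much as uploading the raw data.

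## 1 Introduction

**Vertical Federated Learning (VFL)** serves organizations that hold different attributes of the same individuals [Liu *et al.*, 2024]. Each client maps its features to a short embedding, and the server applies a head to the collected embeddings. No party can evaluate the model alone, so communication is a central cost of training [Castiglia *et al.*, 2022].

**Threat model.** At inference time an adversary replaces each client's features by any point of a permitted set, such as an $\ell_\infty$ ball. It knows the model and coordinates its changes across clients. Certified defenses exist when only a few clients are compromised [Liu *et al.*, 2022]. Here all of them are attacked together.

The usual defense is Adversarial Training (AT) [Madry *et al.*, 2017]. In **Vertical Federated Adversarial Learning (VFAL)**, every attack step of AT becomes a round trip to the server. DecVFAL [Man *et al.*, 2025] and CE-VFAL [Man *et al.*, 2026] reduce this cost with the lazy propagation of Zhang *et al.* [2019], and CE-VFAL adds compression and zeroth-order messages. The analysis of CE-VFAL, like that of Seidman *et al.* [2020], assumes a strongly concave attack objective and gives stationarity up to a residual error. It leaves open the question behind these works: *how much more communication does robust learning need than clean learning?*

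Related theory does not answer it. Centralized robust learning needs only a number of samples linear in the VC dimension [Montasser, 2026; Hanneke and Shaeiri, 2026]. It also reduces to clean learning by reweighting perturbations [Feige *et al.*, 2015; Montasser *et al.*, 2020]. These reductions, however, keep weights on *joint* perturbations, which no VFL party holds. Communication bounds for learning treat horizontally split data [Balcan *et al.*, 2012; Kane *et al.*, 2019] or vertical estimation without an adversary [Hadar *et al.*, 2019].

**Observation.** Clients can perturb their features *independently* at no cost. The adversary's advantage is that it can *correlate* the perturbations. We measure this advantage by a variant of the correlation gap of Agrawal *et al.* [2010], and we build the ***Correlation-Gap VFAL (CG-VFAL)*** framework around it.

**Contributions.**

1. We give a black-box reduction from robust to clean VFL whose overhead is linear in the correlation gap $\Delta$. A second variant needs higher clean accuracy but sends no attack messages (Theorem 1).
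2. We prove a matching lower bound for every binary head, against arbitrary protocols and arbitrary output classifiers (Theorem 2). For a fixed number of clients, the worst-case price of robustness is therefore $\tilde\Theta(\Delta)$ (Corollary 2).
3. We show that cheap attacks do not imply cheap robust learning. With $C$ clients, an exact attack on a model can cost $O(C)$ bits and clean learning $O(C^2)$ bits, while robust learning needs $2^{\Omega(C)}$ bits. We also show that some polynomial dependence on the log-number of perturbations is necessary (Theorem 3).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. Feature spaces are countable, as for quantized data.

**Vertical Federated Learning.** An example is $(x,y)$ with $x=(x_1,\dots,x_C)$ and $C\ge2$. Client $c$ sees $x_c$ and the server sees $y\in\mathcal Y$. A *split model* is

$$h(x)=g\big(f_1(x_1),\dots,f_C(x_C)\big).\tag{1}$$

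The encoder $f_c$ takes values in a set $Z_c$ of at most $2^k$ embeddings, and $g$ is the *head*. We assume $2\le|\mathcal Y|\le 2^k$.

The parties share random coins, and every message is seen by all of them. Relaying messages through the server would cost a further factor $O(C)$. We count bits in the worst case. Local computation and i.i.d. examples are free.

**Adversarial Training.** Each $x_c$ has a finite perturbation set $U_c(x_c)\ni x_c$, and $U(x)=\prod_cU_c(x_c)$. A *problem* consists of these sets and a family $\mathcal D$ of distributions. For an unknown $D\in\mathcal D$, the goal is a small robust risk

$$\mathcal R_D(h)=\Pr_{(x,y)\sim D}\big[\exists a\in U(x):h(a)\ne y\big].\tag{2}$$

**Definition 1.** ***Correlation Gap.*** *Let $E_y=\{z\in\prod_cZ_c:g(z)\neq y\}$. Then*

$$\Delta(g)=\max_{y}\ \max_{\lambda}\ \frac1{(\lambda_1\otimes\dots\otimes\lambda_C)(E_y)},\tag{3}$$

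*where $\lambda$ ranges over the probability distributions on $E_y$, and $\lambda_c$ are its marginals.*

In words, take a coordinated attack that always succeeds, and let each client play its own part independently of the others. The attack still succeeds with probability at least $1/\Delta$. The maximum in (3) is attained by compactness.

**Definition 2.** ***Breadth.*** *A $c$-slice is a set $\{z_c:(z_c,z_{-c})\in E_y\}$, for some label $y$ and some embeddings $z_{-c}$ of the other clients. The breadth $\nu(g)$ is the largest $\ell$ such that, for some $c$, there are $c$-slices $S_1,\dots,S_\ell$ and points $z^1,\dots,z^\ell$ with $z^i\in S_j$ exactly when $i=j$.*

For a binary head, with $\mathcal Y=\{\pm1\}$, the *signed head* $g^{\pm}$ lets client 1 append a bit $s\in\{\pm1\}$ and outputs $s\cdot g(z)$.

**Proposition 1.** ***Gaps of Common Heads.***

*(a) A binary linear head has $\Delta\le C$.*

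*(b) Every head has $\Delta\le C^C\nu^{C-1}$. For $C=2$, also $\Delta\ge\nu/|\mathcal Y|$.*

*(c) A multiclass linear head has $\nu\le|\mathcal Y|^2$. A decision tree with $\ell$ leaves, whose nodes each read one embedding, has $\nu\le\ell$.*

*(d) The head that tests $z_1=\dots=z_C$ on $k$-bit embeddings has $\Delta\ge2^{k(C-1)}$. One hidden layer of $2k(C-1)$ ReLUs computes it.*

*(e) $\Delta(g^\pm)\le2^C\Delta(g)$.*

Complete proofs of all statements are in the Appendix.

## 3 Methodology

CG-VFAL runs a clean protocol several times and takes a vote. Between runs, each client reweights its own perturbations, so the training attack is always a product distribution. The task is to make these product attacks account for every coordinated attack.

**Assumptions.** Call $Q$ an *attacked version* of $D$ if it is supported on pairs $(a,y)$ with $a\in U(x)$ and $(x,y)\in\operatorname{supp}D$.

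*Assumption 1 (clean protocol).* For each $\delta\in(0,1]$ there is a protocol $\mathcal A_\delta$ that sends at most $B(\delta)$ bits. On any attacked version $Q$ of any $D\in\mathcal D$, it returns a split model from a class $\mathcal H$ whose expected ordinary error under $Q$ is at most $\delta$. Afterwards each client knows its own encoder, and all parties know the head.

Any distribution-free clean learner for a class that contains a perfectly robust classifier has this accuracy property. We write $\Delta$ and $\nu$ for the largest values over the heads in $\mathcal H$, and $P=\max\{1,\log|\mathcal H|\}$ for the model size.

*Assumption 2 (distinguishable perturbations).* Two inputs of client $c$ are equivalent if every encoder in $\mathcal H$ treats them alike. Let $\bar U_c(x_c)$ contain one point of $U_c(x_c)$ from each class that it meets. An integer $L\ge1$ bounds $\sum_c\log|\bar U_c(x_c)|$ on the support of every $D\in\mathcal D$.

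Frozen encoders give $L\le Ck$ for every attack and every input dimension. Fully trainable encoders under a pixelwise attack can have $L$ proportional to the input dimension.

### 3.1 Covers from Local Information

Fix one example and one model. Let $\mu_c$ be the law of client $c$'s embedding under its current random perturbation, and let $\mu=\bigotimes_c\mu_c$. *Scores* are functions $\varphi_c:Z_c\to[0,1]$, with *cost* $\sum_c\mathbb E_{\mu_c}\varphi_c$. They *cover* $E_y$ if $\sum_c\varphi_c(z_c)\ge1$ for all $z\in E_y$. A cover charges every possible mistake to the individual clients.

**Lemma 1.** ***Light Slices.*** *For $\theta>0$, let $R_c$ be the union of the $c$-slices of $\mu_c$-measure at most $\theta$.*

*1) $\mu_c(R_c)\le\nu\theta$.*

*2) Let $z\in E_y$ and $I\subseteq[C]$, with $z_c\notin R_c$ for all $c\in I$. If the coordinates in $I$ are redrawn independently from the $\mu_c$, the result lies in $E_y$ with probability at least $\theta^{|I|}$.*

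**Silent rule.** Client $c$ takes $\varphi_c=\mathbf 1_{R_c}$ with $\theta=1/(6C\nu)$. This uses neither messages nor the label. By Lemma 1 the cost is at most $1/6$, and the scores cover $E_y$ whenever

$$\mu(E_y)<\gamma_0:=(6C\nu)^{-C}.$$

### 3.2 Covers from Sketches

The optimal accuracy requirement comes from duality.

**Lemma 2.** ***Existence of Cheap Covers.*** *For every product distribution $\mu$, some cover of $E_y$ has cost at most $(\Delta\,\mu(E_y))^{1/C}$.*

This cover depends on all the private laws $\mu_c$, which are too long to send. One short message per client is enough to replace it. Put

$$\gamma_1=\frac1{2\cdot24^C\Delta},\qquad m=\Big\lceil\frac{Ck+2}{\gamma_1}\Big\rceil .$$

**Lemma 3.** ***Covers from One Message.*** *Client $c$ can choose $m$ embeddings whose empirical law $\hat\mu_c$ satisfies, for every $c$-slice $S$,*

$$\mu_c(S)\le2\hat\mu_c(S)+\gamma_1,\qquad\hat\mu_c(S)\le2\mu_c(S)+\gamma_1.\tag{4}$$

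*Let $\mathcal P_c$ be the set of laws $\mu'_c$ with $\mu'_c(S)\le2\hat\mu_c(S)+\gamma_1$ for every $c$-slice $S$. If $\mu(E_y)\le\gamma_1$, then a single cover of $E_y$ has cost at most $1/6$ under all $(\mu'_c)_c\in\prod_c\mathcal P_c$.*

**Sketch rule.** The server announces the training labels once. For each example, every client sends its $m$ embeddings. If a cover as in Lemma 3 exists, all parties select the same one by a fixed convention. Otherwise they take $\varphi=0$. Since $\mu_c\in\mathcal P_c$, the true cost is always at most $1/6$.

### 3.3 Local Reweighting

For each example, client $c$ keeps weights $w_c$ on $\bar U_c(x_c)$, initially equal to 1. It samples perturbations in proportion to them. After round $t$ it sets

$$w_c(a_c)\leftarrow w_c(a_c)\big(1+\varphi^t_c(f^t_c(a_c))\big).\tag{5}$$

The analysis is a potential argument of the kind used by Clarkson [1995] and Feige *et al.* [2015], with one potential per client.

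**Lemma 4.** ***Bound on Covered Mistakes.*** *Let $T=8L$, and suppose that the scores have cost at most $1/6$ in each of $T$ rounds. Then each $a\in U(x)$ is misclassified in at most $3T/8$ of the rounds whose scores cover $E_y$.*

### 3.4 Algorithm

**Algorithm 1: CG-VFAL**

**Input:** clean protocol $\mathcal A_\delta$; the silent rule or the sketch rule.

**For** $t=1,\dots,T=8L$:

1. Let $Q^t$ be the law of an example after the clients perturb it independently according to their weights.
2. Run $\mathcal A_\delta$ on $Q^t$ with fresh coins, obtaining $h^t=(g^t,f_1^t,\dots,f^t_C)$.
3. Compute scores $\varphi^t$ for $h^t$ by the chosen rule, and apply (5).

**Output:** the plurality vote $\hat h$ of $h^1,\dots,h^T$.

With the silent rule, a client can compute the weights of any new example from the earlier encoders and heads, so each round uses fresh examples. With the sketch rule, examples are drawn by shared coins from a fixed training set of size $n$.

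### 3.5 Communication Efficiency of CG-VFAL

Table 1 compares the attack traffic. A prediction by $\hat h$ costs $TCk$ bits.

| Method | Attack messages per example | Guarantee |
|---|---|---|
| CE-VFAL | several round trips per model update | stationarity up to a residual, under strong concavity |
| CG-VFAL, silent | none | robust risk $\varepsilon$ from clean error $\varepsilon\gamma_0/8$ |
| CG-VFAL, sketch | one message per client per clean run | robust training error $\varepsilon$ from clean error $\varepsilon\gamma_1/8$ |

Table 1: Attack communication and guarantees.

## 4 Convergence Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $D\in\mathcal D$ and $\varepsilon\in(0,1)$.*

*(a) With the silent rule and $\delta=\varepsilon\gamma_0/8$, Algorithm 1 sends at most $8L\,B(\delta)$ bits, and $\mathbb E\,\mathcal R_D(\hat h)\le\varepsilon$.*

*(b) With the sketch rule and $\delta=\varepsilon\gamma_1/8$, it sends at most*

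$$8L\big(B(\delta)+nCmk\big)+nk\tag{6}$$

*bits. On any $n$ examples from $\operatorname{supp}D$, its expected robust training error is at most $\varepsilon$. For i.i.d. examples, $\mathbb E\,\mathcal R_D(\hat h)\le2\varepsilon+16LP/n$.*

The usual rate in the realizable case is $B(\delta)\le B/\delta$. Applying part (b) with $\varepsilon/4$ and $n=\lceil32LP/\varepsilon\rceil$ gives the following bound.

**Corollary 1.** *If $B(\delta)\le B/\delta$, then expected robust risk $\varepsilon$ is achievable with*

$$2^{O(C)}\cdot\Delta\cdot\frac{LB+L^2k^2P}{\varepsilon}\quad\text{bits.}\tag{7}$$

**Remark 1.** *Consider frozen encoders and a trainable head, as studied by Desprez and Kem [2026], and suppose that some head is perfectly robust. One upload of embeddings gives $B=O(CkP)$, and $L\le Ck$. Then (7) is $2^{O(C)}\Delta k^4P/\varepsilon$, whatever the input dimension or the attack radius.*

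**Proof Sketch.** If the vote fails on some perturbation of an example, Lemma 4 forces at least $T/8$ uncovered rounds for that example. In each of them the product attack succeeds with probability at least $\gamma_0$ or $\gamma_1$, depending on the rule. The clean protocol makes such rounds rare. Appendix A.3 has the details.

## 5 Lower Bounds

We now allow any training protocol with $K_{\rm tr}$ bits. Its output may be any classifier that the parties evaluate by a protocol with $K_{\rm inf}$ bits, whose coins are fixed at the end of training. Each party may keep all of its training data. Inference must be counted, since otherwise the parties could postpone training until test time.

### 5.1 Hard Instances

**Planted arrays.** Fix $p\ge1$ and $N\ge2$. An array $\xi$ has $p$ blocks. Block $r$ has $2N$ columns $\xi_{r,e}\in\{0,1\}^C$, indexed by $e\in\{\pm1\}\times[N]$. Each column independently receives a uniform owner in $[C]$ and a fair bit. The owner's entry equals that bit, and the other entries are 0. Then, in each block, an independent uniform column $J_r=(b_r,j_r)$ is overwritten with ones. Client $c$ sees the $c$-th entry of every column.

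**Lemma 5.** ***Locating the Planted Columns.*** *For any $K$-bit protocol with shared coins, any guesses $\hat b_r$ computed from the transcript and the coins satisfy*

$$\frac1p\sum_r\Pr[\hat b_r=b_r]\le\frac12+2C\sqrt{\frac{2K}{pN}}.$$

This is a direct-sum form of set disjointness. Our proof follows the information-statistics method of Bar-Yossef *et al.* [2004].

**Datasets.** Each array defines a distribution $D_\xi$. Draw independently and uniformly a block $r\in[p]$, a label $y\in\{\pm1\}$, an index $i\in[N]$, a permutation $\pi$ of $[N]$, and a sign $\zeta_e$ for each column $e$. Put

$$A_c=\{\pi(j):\xi_{r,(y,j),c}=1\},\qquad v_c^{y}=3\cdot\mathbf 1_{\{i\}},\qquad v_c^{-y}=\mathbf 1_{A_c},$$

$$\omega_c(e)=\xi_{r,e,c}\,\zeta_e\quad(c<C),\qquad\omega_C(e)=\xi_{r,e,C}\,\zeta_e\,y.\tag{8}$$

Client $c$ receives $x_c=(3r,\,3\omega_c,\,v_c^{+},\,v_c^{-})\in\mathbb Z^{4N+1}$.

**Adversarial attack.** The set $U_c(x_c)$ is the integer $\ell_\infty$ ball of radius 1. The part $\omega$ carries a robust feature that is hard to locate, in the spirit of the computational separations of Bubeck *et al.* [2019]. The part $v$ is easy to use under every attack except one exactly coordinated perturbation.

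### 5.2 Main Results on Various Heads

**Theorem 2.** *Let $g$ be any binary head, and let $p\ge1$ and $2\le N\le\Delta(g)$ be integers. For the problem $\{D_\xi\}$ there is a class $\mathcal H$ of split models with head $g^\pm$ such that the following hold.*

*(a) For each $\xi$, some model in $\mathcal H$ has zero robust risk.*

*(b) Assumptions 1 and 2 hold with $B(\delta)=O(Cp\log(pN)/\delta)$, $P=O(p\log(CN))$ and $L=\lceil C\log(N+1)\rceil$.*

*(c) Every protocol with expected robust risk at most $1/8$ on all $D_\xi$ has*

$$K_{\rm tr}+p\,K_{\rm inf}\ \ge\ \frac{pN}{128\,C^2}.\tag{9}$$

*If $C=2$ and $N\le\Delta(g)/8-2$, then $\mathcal H$ can be chosen so that the clean protocol works on every distribution realizable by $\mathcal H$.*

Take $N=\lfloor\Delta(g)\rfloor$. Proposition 1(b) and $\nu\le2^k$ give $\log N=O(k)$ for fixed $C$. Theorem 2, Corollary 1 and Proposition 1(e) then yield the characterization.

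**Corollary 2.** *Fix $C$, let $g$ be a binary head with $\Delta=\Delta(g)\ge2$, and let the tilde hide polynomials in $k$ and $\log B$. Consider problems whose models have head $g^\pm$, with $B(\delta)\le B/\delta$, $L=\tilde O(1)$ and $P=\tilde O(B)$.*

*1) Each of them can be learned to expected robust risk $1/8$ with $\tilde O(\Delta B)$ training bits and $\tilde O(1)$ bits per prediction.*

*2) Some of them, with arbitrarily large $B$, require $\tilde\Omega(\Delta B)$ training bits or $\Omega(\Delta)$ bits per prediction.*

**Linear and tree heads.** By Proposition 1 these heads have a small gap. For fixed $C$, it is polynomial in the number of classes or leaves.

**ReLU heads.** One hidden layer allows every $N\le2^{k(C-1)}$. The bound (9) is then proportional to $p$ times the raw dimension $4N+1$. On the other hand, $O(p)$ raw examples reveal most of the $J_r$ and suffice for robust learning. So, for fixed $C$ and $N\ge\log p$, no method beats uploading those examples by more than a constant factor. This includes lazy propagation, compression and zeroth-order messages. Clean learning of the same problem depends only logarithmically on the dimension.

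**Many clients.** Take the equality head on single bits, with $p=1$ and $N=2^{C-1}$. Clean learning has $B=O(C^2)$. An exact attack on any model of $\mathcal H$ costs $O(C)$ bits, because each client can list its reachable embeddings. Yet robust learning needs $\Omega(2^C/C^2)$ bits. Making attacks cheap therefore cannot, by itself, make robust learning cheap.

**Proof Sketch.** Hash the indices encoded in $v$ to samples of a distribution $\lambda$ that attains (3). Equal indices always land in $E_y$, and distinct ones do so with probability $1/\Delta$. This gives cheap clean models down to error about $1/N$. Below that error, a budget of order $p/\delta$ pays for revealing $\xi$. A robust classifier must also label the coordinated perturbation, and its label reveals $b_r$. See Appendix A.5.

### 5.3 The Dependence on $L$

Montasser *et al.* [2020] show that black-box reductions need logarithmically many calls in the number of perturbations. In our setting, some polynomial dependence on $L$ is necessary for all protocols.

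**Theorem 3.** *For every $N\ge5$ there is a two-client problem with $k=1$, $\Delta=2$, $B(\delta)\le8/\delta$, $P=O(\log N)$ and $L=O(N^2\log N)$, in which $\mathcal H$ always contains a perfectly robust model. Expected robust risk $1/8$ on this problem requires $K_{\rm tr}+K_{\rm inf}>N/512$.*

## 6 Conclusions

For a fixed number of clients, the correlation gap of the server head determines the worst-case communication price of robustness. The choice of head can change this price exponentially, and no training protocol can make up the difference in the worst case.

The results concern communication only, and the local steps of CG-VFAL may take exponential time. The upper and lower bounds differ by a factor $2^{O(C)}$ and by polynomials in $k$, $L$ and $\log B$. For $C\ge3$, the clean protocol in Theorem 2 is guaranteed on all attacked versions of the hard distributions, and we do not claim that it is distribution-free.

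## Appendix

### A.1 Proofs of Lemmas 1–4

**Lemma 1.** Choose a minimal family of slices of measure at most $\theta$ whose union is $R_c$. Each member contains a point that lies in no other member. The family therefore has at most $\nu$ members, which proves 1).

For 2), redraw the coordinates one at a time. Suppose that the current point is in $E_y$ and coordinate $c$ is next. The $c$-slice of $E_y$ through this point contains $z_c\notin R_c$, so its measure exceeds $\theta$. The point thus stays in $E_y$ with probability above $\theta$. ∎

**Lemma 2.** Let $\tau$ be the least cost of a cover, and assume $\tau>0$. The constraints $\varphi_c\le1$ do not affect $\tau$, since truncation at 1 preserves covers. By linear programming duality, there is a nonnegative measure $\lambda$ on $E_y$ with total mass $\tau$ and marginals $\lambda_c\le\mu_c$. Applying (3) to $\lambda/\tau$ gives

$$\mu(E_y)\ge\Big(\bigotimes_c\lambda_c\Big)(E_y)\ge\tau^C/\Delta.\qquad∎$$

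**Lemma 3.** Draw $m$ independent samples from $\mu_c$. For a slice $S$, let $X$ count the samples in $S$, and let $q=\mu_c(S)$. Then $\mathbb E2^X\le e^{mq}$ and $\mathbb E4^{-X}\le e^{-3mq/4}$. Markov's inequality gives

$$\Pr[X>2mq+\gamma_1m]\le2^{-\gamma_1m},\qquad\Pr[2X<mq-\gamma_1m]\le2^{-\gamma_1m}.$$

There are at most $|\mathcal Y|2^{(C-1)k}\le2^{Ck}$ slices. So (4) holds with probability at least $1/2$, and a valid choice exists.

Now suppose $\mu(E_y)\le\gamma_1$, and take any $\mu'_c\in\mathcal P_c$. By (4), $\mu'_c(S)\le4\mu_c(S)+3\gamma_1$ for every $c$-slice. The product measure of $E_y$ is an average of measures of $c$-slices. Hence replacing one factor $\mu_c$ by $\mu'_c$ changes it from some $u$ to some $u'$ with $u'+\gamma_1\le4(u+\gamma_1)$. After $C$ replacements,

$$\Big(\bigotimes_c\mu'_c\Big)(E_y)\le2\cdot4^C\gamma_1=6^{-C}/\Delta.$$

By Lemma 2, each tuple $(\mu'_c)_c$ has a cover of cost at most $1/6$.

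The cost is bilinear in the tuples $(\mu'_c)_c$ and $(\varphi_c)_c$. Both $\prod_c\mathcal P_c$ and the set of covers are nonempty, compact and convex. The minimax theorem therefore gives one cover that works for all tuples. ∎

**Lemma 4.** Replacing each $a_c$ by its representative changes no prediction, so assume $a_c\in\bar U_c(x_c)$. Round $t$ multiplies the total weight of client $c$ by $1+\mathbb E_{\mu^t_c}\varphi_c^t$. The final total weights $W_c$ therefore satisfy

$$\sum_c\log W_c\le L+\frac{T\log e}{6}\le\frac T8+\frac T4.$$

Since $1+s\ge2^s$ on $[0,1]$, the final weights also satisfy

$$\sum_t\sum_c\varphi_c^t(f_c^t(a_c))\le\sum_c\log w_c(a_c)\le\sum_c\log W_c .$$

Each covered round that misclassifies $a$ contributes at least 1 to the left side. ∎

### A.2 Proof of Proposition 1

(a) For a binary linear head, $E_y$ has the form $\{\sum_cs_c(z_c)>0\}$ or $\{\sum_cs_c(z_c)\ge0\}$. Draw $z^1,\dots,z^C$ independently from $\lambda$. For $i\in[C]$, form the tuple $(z_1^{i+1},\dots,z_C^{i+C})$, with superscripts taken modulo $C$. Each new tuple has law $\bigotimes_c\lambda_c$. Their sums $\sum_cs_c$ have the same total as those of the original tuples, so at least one new tuple lies in $E_y$. Thus $(\bigotimes_c\lambda_c)(E_y)\ge1/C$.

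(b) Apply Lemma 1 with $\mu_c=\lambda_c$ and $\theta=1/(C\nu)$. With probability at least $1/C$, a sample $z\sim\lambda$ has $z_c\notin R_c$ for all $c<C$. For such a $z$, redrawing the first $C-1$ coordinates gives a point of $E_y$ with probability at least $\theta^{C-1}$. The redrawn point has the product law, so $(\bigotimes_c\lambda_c)(E_y)\ge\theta^{C-1}/C$.

For $C=2$, at least $\nu/|\mathcal Y|$ of the slices in Definition 2 share a label $y$. They give an *induced matching*: pairs $(z_1^i,z_2^i)$ with $(z_1^i,z_2^j)\in E_y$ exactly when $i=j$. Take $\lambda$ uniform on these pairs.

(c) Suppose that every $c$-slice is a union of sets taken from $\ell$ fixed chains under inclusion. Assign to each witness $z^i$ one such set that contains it and lies in $S_i$. Two witnesses cannot use the same chain, because one of them would then lie in the other's slice. So $\nu\le\ell$.

For a linear head with ties broken in a fixed order, use one chain for each ordered pair of labels: the upper level sets of client $c$'s contribution to their score difference. For a tree, each leaf is a product set, and its $c$-th factor forms a one-element chain.

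(d) Take $\lambda$ uniform on the diagonal. On $\{0,1\}^k$ the head is the sign of $\frac12-\sum_{c\ge2}\|z_c-z_1\|_1$, and each absolute value uses two ReLUs.

(e) Let $\lambda$ be supported on an error set of $g^\pm$. Condition it on its more likely sign bit, obtaining $\lambda'$ with $\lambda'_c\le2\lambda_c$. Under $\bigotimes_c\lambda'_c$ the sign is constant, so the error set has probability at least $1/\Delta(g)$. Under $\bigotimes_c\lambda_c$ it therefore has probability at least $2^{-C}/\Delta(g)$. ∎

### A.3 Proof of Theorem 1

The bit counts follow from the description of the two rules. Let $\gamma$ be $\gamma_0$ or $\gamma_1$, according to the rule. Draw an example independently of the run, from $D$ in case (a) and from the training set in case (b).

Let $u_t$ be the probability that $h^t$ misclassifies the round-$t$ random perturbation of this example. Conditionally on the earlier rounds, $Q^t$ is a fixed attacked version of $D$. Hence $\mathbb Eu_t\le\delta$. A round with $u_t<\gamma$ is covered, by Lemma 1 or Lemma 3.

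If the vote misclassifies some $a\in U(x)$, then at least $T/2$ of the models misclassify $a$. By Lemma 4, at least $T/8$ rounds are then uncovered. By Markov's inequality, this event has probability at most

$$\frac8T\sum_t\Pr[u_t\ge\gamma]\le\frac{8\delta}\gamma=\varepsilon .$$

This proves (a) and the training bound in (b).

For generalization, fix a vote with robust risk $\mathcal R$ and robust training error $\hat{\mathcal R}$. Then

$$\mathbb E\,e^{n(\mathcal R/2-\hat{\mathcal R})}=e^{n\mathcal R/2}\big(1-(1-e^{-1})\mathcal R\big)^n\le1 .$$

There are at most $2^{TP}$ votes. Jensen's inequality gives $\mathbb E\max(\mathcal R/2-\hat{\mathcal R})\le TP/n$, where the maximum is over all votes. Therefore $\mathbb E\,\mathcal R_D(\hat h)\le2\varepsilon+2TP/n$. ∎

### A.4 Proof of Lemma 5

Treat all coins as shared. Let $\Pi$ be the transcript and $\beta_{r,e}$ the fair bits. Let $G$ consist of the coins, the owners and the planted positions. Information is measured in nats. The fair bits are independent given $G$, so

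$$\sum_{r,e}I(\beta_{r,e};\Pi\mid G)\le H(\Pi\mid G)\le K.$$

Put $I_r(e|e')=I(\beta_{r,e};\Pi\mid G,J_r=e')$. Call two columns *opposite* if their first indices differ. Since $J_r$ is uniform on $2N$ columns, the average of $I_r(e|e')$ over $r$ and over opposite pairs $(e,e')$ is at most $K/(pN)$.

**One column.** Fix $r$ and an opposite pair. Condition on $J_r=e'$ and on all of $G$ except the owner of column $(r,e)$. Every remaining fair bit outside that column now belongs to one known client. Set the column to a vector $v\in\{0,1\}^C$, and let $q_v$ be the resulting law of the transcript. The clients' inputs are independent, so the rectangle property of protocols gives a factorization

$$q_v(\psi)=\prod_c\alpha_c(\psi,v_c)$$

for each transcript $\psi$.

Write $q_{(c)}$ for the law when $v$ is the $c$-th unit vector, and put $d_c=\mathrm{TV}(q_{\mathbf 0},q_{(c)})$. Where $q_{\mathbf 0}>0$, the ratios $\rho_c=q_{(c)}/q_{\mathbf 0}$ satisfy $q_{\mathbf 1}/q_{\mathbf 0}=\prod_c\rho_c$. Since $(1-\prod_c\rho_c)_+\le\sum_c(1-\rho_c)_+$, taking expectations under $q_{\mathbf 0}$ gives

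$$\mathrm{TV}(q_{\mathbf 0},q_{\mathbf 1})\le\sum_cd_c.$$

When the column is drawn as usual, the transcript law is a mixture of $q_{\mathbf 0}$ and the $q_{(c)}$. Its distance from $q_{\mathbf 1}$ is therefore at most $2\sum_cd_c$.

If the owner is $c$, Pinsker's inequality shows that the transcript carries at least $d_c^2/2$ information about the bit. Averaging over the owner and the conditioning gives

$$I_r(e|e')\ge\frac1{2C}\,\mathbb E\sum_cd_c^2\ge\frac1{2C^2}\Big(\mathbb E\sum_cd_c\Big)^2.$$

**Two columns.** Let $\mathsf P_{e'}$ be the joint law of the coins and $\Pi$ given $J_r=e'$. Let $\mathsf P_{ee'}$ be this law when column $(r,e)$ is also overwritten with ones. We have shown

$$\mathrm{TV}(\mathsf P_{e'},\mathsf P_{ee'})\le2C\sqrt{2I_r(e|e')}.$$

By construction $\mathsf P_{ee'}=\mathsf P_{e'e}$. The triangle inequality and Jensen's inequality bound the average of $\mathrm{TV}(\mathsf P_e,\mathsf P_{e'})$, over $r$ and opposite pairs, by $4C\sqrt{2K/(pN)}$.

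By convexity, the same bound holds, on average over $r$, for the distance between the laws given $b_r=1$ and given $b_r=-1$. A guess of a fair bit succeeds with probability at most $(1+\mathrm{TV})/2$. ∎

### A.5 Proof of Theorem 2

**Decoding.** From a perturbed input, client $c$ recovers $r$ and $\omega_c$ by rounding. On arbitrary inputs it also clips them to their ranges. For $s\in\{\pm1\}$, let $\iota_c^s$ be the first coordinate at which the perturbed $v_c^s$ is at least 2. If there is none, let $\iota^s_c=\bot_c$, a symbol used only by client $c$. Every perturbation of an example gives $\iota_c^y=i$ and $\iota_c^{-y}\in A_c\cup\{\bot_c\}$.

For $b'\in\{\pm1\}^p$, define a partial classifier

$$F_{b'}=\begin{cases}b'_r&\text{if }\iota_1^{b'_r},\dots,\iota_C^{b'_r}\text{ are all equal},\\-b'_r&\text{if they are pairwise distinct},\\\text{undefined}&\text{otherwise.}\end{cases}$$

For the planted $b$, the classifier $F_b$ is correct on every perturbation of every example. Indeed, if $y=b_r$, all the indices equal $i$. If $y\neq b_r$, the sets $A_c$ come from unplanted columns and are pairwise disjoint.

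**Planted models.** A head that depends on at most one client has gap 1. Since $\Delta(g)\ge2$, we may renumber clients $2,\dots,C$ so that $g$ depends on $z_C$. Fix $z^\circ_{-C}$ and $z_C^{\pm1}$ with $g(z^\circ_{-C},z_C^{s})=s$.

For each list of columns $(e_r)_{r\in[p]}$, define a model as follows. Each client $c<C$ sends $z_c^\circ$, and client 1 appends the sign $\omega_1(e_r)$. Client $C$ sends $z_C^{\omega_C(e_r)}$. A zero is read as $+1$. When $e_r=J_r$, the output in block $r$ is $\omega_1(J_r)\omega_C(J_r)=y$ under every perturbation. This proves (a).

**Hashed models.** Let $E=\{g=\sigma\}$ and $\lambda$ attain (3). Let $\eta$ map each element of $[N]\cup\{\bot_1,\dots,\bot_C\}$ to an independent sample of $\lambda$. For indices $\iota_1,\dots,\iota_C$, consider the tuple $(\eta(\iota_1)_1,\dots,\eta(\iota_C)_C)$. If the indices are all equal, it lies in $E$. If they are pairwise distinct, it has the product law and lies in $E$ with probability $1/\Delta(g)\le1/N$. Call the latter event a collision.

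As in Newman [1991], a short list of maps suffices. Draw $M=\lceil3NC\ln(N+C)\rceil$ independent maps. For a fixed tuple of distinct indices, the number $X$ of colliding maps has $\mathbb E2^X\le e^{M/N}$. Hence

$$\Pr[X>2M/N]\le(e/4)^{M/N}<(N+C)^{-C}.$$

By a union bound, we can fix a list in which every such tuple collides under at most a $2/N$ fraction of the maps.

For each $b'$ and each $\eta$ in the list, define $h_{b',\eta}$ as follows. Client $c$ sends $\eta(\iota_c^{b'_r})_c$, and client 1 appends the sign $\sigma b'_r$. Wherever $F_{b'}$ is defined, $h_{b',\eta}$ agrees with it unless there is a collision.

Let $\mathcal H$ consist of the planted and hashed models. Then $|\mathcal H|\le(2N)^p+2^pM$, which gives the bound on $P$. All encoders depend only on $(r,\omega_c,\iota_c^+,\iota_c^-)$. This tuple takes at most $N+1$ values on $U_c(x_c)$, which gives the bound on $L$.

**Clean protocol.** Let $Q$ be an attacked version of some $D_\xi$.

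Suppose first that $\delta\ge4/N$. For $n=\lceil2(p+1)/\delta\rceil$ examples, the clients send $r$ and their two indices. The server announces some $b'$ for which $F_{b'}$ is defined and correct on all of them. Let $u$ be the $Q$-probability that $F_{b'}$ is undefined or wrong. A union bound gives $\Pr[u>t]\le2^pe^{-nt}$, so $\mathbb Eu\le(p+1)/n\le\delta/2$. The parties output $h_{b',\eta}$, with $\eta$ chosen from the list by shared coins. The expected error is at most $\delta/2+2/N\le\delta$.

Suppose next that $\delta<4/N$. Client 1 sends the blocks of $n=\lceil p/\delta\rceil$ examples. For one example in each observed block, the clients send the supports of their $\omega_c$. The unique common column is $J_r$. These supports cost at most $2CNp\le8Cp/\delta$ bits. The parties output a planted model that is correct in all observed blocks. If block $r$ has mass $q_r$, the unobserved blocks have expected mass $\sum_rq_r(1-q_r)^n\le p/n\le\delta$. This proves (b).

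**Lower bound.** Suppose that the clients hold a random array $\xi$. By drawing $(r,y,i,\pi,\zeta)$ from shared coins, they can generate any number of i.i.d. examples of $D_\xi$ without communication. They run the training protocol on these examples.

Consider an example in block $r$ with $y=b_r$. Every $A_c$ contains $\pi(j_r)$. So the adversary can change $v_c^y$ to $2\cdot\mathbf 1_{\{i\}}$ and $v_c^{-y}$ to $2\cdot\mathbf 1_{\{\pi(j_r)\}}$ at every client. The attacked input has

$$v_c^+=2\cdot\mathbf 1_{\{i^+\}},\qquad v_c^-=2\cdot\mathbf 1_{\{i^-\}},$$

where $i^+$ and $i^-$ are uniform and independent of each other and of $\omega$, whatever $b_r$ is.

The clients can sample this attacked input without knowing $b_r$. They draw $i^+,i^-,\zeta$ from shared coins. In (8), client $C$ replaces $y$ by the first index of the column $e$. At the planted column this index is $b_r$, as required. Every other column has at most one nonzero entry, whose sign is uniform in either case. So the law of $\omega$ is exactly the required one.

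For each $r$, the parties run inference on a fresh input of this kind, starting from their state at the end of training. They take the prediction as $\hat b_r$. Half of the examples in each block have $y=b_r$, so

$$\frac18\ge\mathbb E\,\mathcal R_{D_\xi}\ge\frac1{2p}\sum_r\Pr[\hat b_r\neq b_r].$$

The average success probability is thus at least $3/4$. Lemma 5 with $K=K_{\rm tr}+pK_{\rm inf}$ gives (9).

**Two clients.** By Proposition 1(b) and its proof, some $E=\{g=\sigma\}$ contains an induced matching of size at least $\nu(g)/2\ge\Delta(g)/8\ge N+2$. Let $\eta$ map the $N+2$ indices injectively to its pairs. Then no collision occurs.

Take $\mathcal H=\{h_{b',\eta}:b'\in\{\pm1\}^p\}$, which contains the perfectly robust model $h_{b,\eta}$. For every $\delta$, the clients send the same messages as in the first clean protocol, and the server announces any consistent member of $\mathcal H$. The same union bound gives expected error at most $\delta$ on every distribution realizable by $\mathcal H$. The proof of (c) does not involve $\mathcal H$. ∎

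### A.6 Proof of Theorem 3

Take $C=2$, $p=1$ and $g(z_1,z_2)=z_1z_2$ on $\{\pm1\}^2$. This head has $\Delta=2$. Draw $y$ and $\omega$ as in (8), and an independent uniform $u\in\{\pm1\}^{N^3}$. Put $x_1=(\omega_1,u)$ and $x_2=(\omega_2,yu)$. The adversary may flip up to $N^2$ coordinates of the second part at each client, so $L=O(N^2\log N)$.

In a model of $\mathcal H$, both clients send the same fixed coordinate of their inputs, with 0 read as $+1$. The coordinate $J_1$ of $\omega$ is perfectly robust. A shared random coordinate of the second part has expected error at most $2/N$ on every attacked version and costs no bits. For $\delta<2/N$, the clients reveal $J_1$ with $4N<8/\delta$ bits. So $B(\delta)\le8/\delta$.

Suppose that $K_{\rm tr}+K_{\rm inf}\le N/512$. Simulate training on a random array as in A.5. Draw a shared uniform sign $s$. Sample $\omega$ as for the attacked input in A.5, and multiply $\omega_2$ by $s$. With $y=sb_1$, the pair $(y,\omega)$ has its law under $D_\xi$. Run inference with *independent* uniform second parts $u_1,u_2$, and guess $b_1$ as $s$ times the prediction. By Lemma 5, the prediction differs from $y$ with probability at least $1/4$.

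Hence, with probability at least $1/7$ over $\xi$, the training run and $(y,\omega)$, the misclassified pairs $(u_1,u_2)$ have measure at least $1/8$. They form a union of at most $2^{K_{\rm inf}}$ rectangles. One of these, $V_1\times V_2$, has both sides of measure at least $2^{-K_{\rm inf}-3}$.

We finish with a concentration attack, as in Mahloujifar *et al.* [2019]. For uniform $u\in\{\pm1\}^{n'}$, the Hamming distance to a set $V$ deviates from its mean by at least $t$, in a given direction, with probability at most $e^{-2t^2/n'}$ [McDiarmid, 1989]. Applying this in both directions gives

$$\Pr[u\in V]\cdot\Pr[\operatorname{dist}(u,V)>t]\le e^{-t^2/n'}.$$

Take $n'=N^3$ and $t=N^2$. In a true example, each of $u$ and $yu$ is uniform given $(y,\omega)$. So the adversary can move the pair into $V_1\times V_2$, except with probability $2^{K_{\rm inf}+4}e^{-N}$. This is less than $1/8$ for $N\ge5$.

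The expected robust risk, averaged over $\xi$, therefore exceeds $\frac17\cdot\frac78=\frac18$. ∎
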